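# Consistency and Sample Complexity of Recursive Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the distortion on new data of tree-structured vector quantizers grown greedily from $n$ independent training vectors in $\mathbb R^d$. The growing procedure is the unmodified one analyzed by Nobel (1997). No density is assumed.

If every split is at least as good as the best axis-parallel split, the distortion tends to zero almost surely whenever $E\|X\|^2\log^\gamma(2+\|X\|)<\infty$ for some $\gamma>(1+\sqrt5)/2$. For $d\ge2$ this threshold cannot be lowered, even for absolutely continuous distributions. In particular, the second moment assumed in the 1997 theorem is not sufficient. Any moment of order greater than two gives a polynomial rate.

For two-means splitting on the unit cube, $d\ge2$, the worst-case distortion after $k$ splits is shown to be of order $k^{-2/d}+n^{-2/(d+1)}$, up to a logarithmic factor in the second term. This holds for every $k$, and does not require globally optimal splits.

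## 1 Introduction

A tree-structured vector quantizer is usually designed by greedy growing. A candidate split is computed for each cell of the current partition, and the candidate that most reduces distortion on the training set is carried out. If growth continues long enough, the training distortion reaches zero. The distortion on new data is harder to control, because a cell may reach far beyond the training vectors it contains.

### 1.1 Overview

The main theorem of Nobel [9] concerns admissible splitting rules, those that do at least as well as the best axis-parallel split. It asserts that the distortion on new data tends to zero when the underlying distribution has a density and a finite second moment. It gives no rate. For independent training vectors we improve this theorem in three ways.

a. The density assumption is removed.

b. The moment condition is corrected, and the critical power of the logarithm it requires is found.

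c. Convergence is replaced by finite sample bounds valid for trees of every size. For two-means splitting, the exponents of both the tree size and the sample size are exact.

Independence is a restriction, since [9] allows stationary ergodic data. The critical moment condition itself is left undecided, and a factor $\log^4n$ separates our upper and lower bounds.

### 1.2 Relation to Previous Work

The closest work is [9]. Nobel and Olshen [10] studied termination and structural consistency of a related algorithm. Fraiman, Ghattas, and Svarc [6] proved structural consistency of axis-parallel clustering trees under a density assumption.

Dasgupta and Freund [4] obtained distortion $k^{-1/O(d)}$ for random projection trees, where $d$ is an intrinsic dimension. Verma, Kpotufe, and Dasgupta [12] proved related training-set bounds for two-means trees. Both analyses add a second kind of split, by distance, to remove outliers. Zhang and Luo [13] give rates for partition-based martingale approximations. Greedy nearest-neighbor codebooks, which are not tree-structured, attain the rate $k^{-2/d}$ for a known distribution [5]. Cecini, De Vito, and Rosasco [3] bound the distortion on new data by nearly $(\log n/n)^{2/(d+2)}$ for regular distributions on $d$-dimensional manifolds, using a partition tree fixed in advance. Here the cuts depend on the data, the procedure is unaltered, and $d$ is the ambient dimension.

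Several ingredients of the proofs are borrowed. Lemma 1 is essentially Lemma 1 of [9]. The use of data diameters in place of cell diameters follows [4, 8, 12]. Counting nodes whose gain exceeds a threshold is standard in tree approximation [2, 3]. The functional in Lemma 2 is Gini's mean difference, whose decrease under a split is an energy distance [11]. Appendix A uses the familiar device of charging each split to its smaller subtree, and Appendix B uses Hartigan's exchange argument [7].

### 1.3 Summary

Sections 2 and 3 define the quantizers and the growing procedure. The results are stated in Section 4. Section 5 establishes deterministic bounds on the gains of an admissible tree, and Section 6 derives consistency and polynomial rates from them. Sections 7 and 8 give the upper and lower bounds for two-means splitting. A geometric lemma and the main counterexample are proved in the appendices.

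## 2 Basic Definitions

A *tree-structured vector quantizer* $T$ is a finite binary tree with a cell $U_t\subseteq\mathbb R^d$ at each node and a representative vector at each leaf. The root has cell $\mathbb R^d$. The children $t',t''$ of an internal node $t$ have cells $U_t\cap H$ and $U_t\cap H^c$, where $H$ is a closed halfspace. We write $T(x)$ for the representative of the leaf whose cell contains $x$. A node is *below* $u$ if it is $u$ or a descendant of $u$. An *antichain* is a set of nodes none of which is below another.

Let $X_1,X_2,\ldots$ be independent with distribution $P$, and let $P_n$ be the empirical distribution of the first $n\ge2$ of them. The *distortion* and *empirical distortion* of $T$ are
$$D(T)=\int\|x-T(x)\|^2dP,\qquad D_n(T)=\int\|x-T(x)\|^2dP_n .$$
Put $V_n=\int\|x\|^2dP_n$ and $\tau_n(\rho)=\int_{\|x\|>\rho}\|x\|^2dP_n$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

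## 3 The Recursive Growing Procedure

### 3.1 Splitting and Reduction of Distortion

Every cell is represented by its centroid under $P_n$. Suppose that a cell with mass $m$ and centroid $\bar x$ is split into parts with masses $m',m''$ and centroids $\bar x',\bar x''$. The reduction of empirical distortion, called the *gain*, is
$$m'\|\bar x'-\bar x\|^2+m''\|\bar x''-\bar x\|^2=\frac{m'm''}{m}\|\bar x'-\bar x''\|^2. \tag{1}$$
The gain is zero if either part has no mass.

### 3.2 Local Splitting Rules

A *local splitting rule* assigns a closed halfspace to each cell and each empirical distribution.

**Definition:** A rule is *admissible* if its gain is never smaller than that of any axis-parallel halfspace. For an admissible rule, consider the splits of positive gain.

a. The rule is a *Lloyd rule* if each training vector in the cell is at least as close to the centroid of its own part as to the other centroid.

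b. It is a *bisector rule* if the splitting hyperplane is the perpendicular bisector of the two centroids.

Every bisector rule is a Lloyd rule. Any rule that maximizes the gain over all halfspaces is also a Lloyd rule, however it breaks ties: otherwise reassignment to the nearer centroid would improve it. Running the two-means algorithm to convergence from the best axis-parallel split gives a bisector rule.

### 3.3 Description of the Growing Procedure

Fix a rule and begin with the root alone. At each step apply the rule to every leaf, and carry out a split of largest gain. Stop after $k\ge1$ steps, or earlier if every gain is zero. As in [9], $\mathrm{Alg}(P_n,k)$ denotes the set of all possible outcomes.

## 4 Overview of Principal Results

### 4.1 Consistency

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 1** *Let the splitting rule be admissible, and let $P$ be any distribution with finite second moment. Suppose that $T_n\in\mathrm{Alg}(P_n,k_n)$ and $k_n\to\infty$. Then with probability one:*

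a. *$P\{x:\|x-T_n(x)\|>\beta\}\to0$ for every $\beta>0$.*

b. *$D(T_n)\to0$, provided that for some $\gamma>\varphi$,*
$$\int\|x\|^2\log^\gamma(2+\|x\|)\,dP<\infty. \tag{2}$$

**Theorem 2** *Let $d\ge2$ and $0\le\gamma<\varphi$. There are an absolutely continuous distribution satisfying (2) and an admissible rule such that the trees $T_n\in\mathrm{Alg}(P_n,n)$ have $\limsup D(T_n)=\infty$ with probability one.*

Theorem 2 contradicts Theorem 4a of [9] as stated. The difficulty lies in the last step of the proof of Theorem 3 there. That step uses the inequality $\int_U\|x-T_n(x)\|^2dP\le\int_U\|x\|^2dP$ for a union $U$ of cells. The inequality holds for centroids under $P$, but the procedure uses centroids under $P_n$. The conclusions of [9] about empirical distortion and shrinking cells do not depend on this step.

**Remark:** Theorem 3 of [9] concerns arbitrary distributions $\mu_n$ such that $\int f\,d\mu_n\to\int f\,dP$ for all $P$-integrable $f$. In that setting even exponential tails do not suffice. Let $P$ be standard exponential, and let $\mu_n$ be $P$ conditioned on $[0,n]\cup[b_n,b_n+1]$, with $b_n>2n+1$. Split optimally, placing the threshold at $n$ whenever the split falls in the gap.

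An optimal threshold interior to the support is the midpoint of the two centroids. By induction, the cell containing $[b_n,b_n+1]$ has centroid at most $2n$ until the gap is cut. The gap is eventually cut, since the distortion under $\mu_n$ tends to zero with the number of steps [9, Theorem 2]. From then on $D(T)\ge P((n,n+1))(b_n-n-1)^2$, which diverges for suitable $b_n$.

### 4.2 Finite Sample Bounds

**Theorem 3** *There is a constant $a=a(d)>0$ with the following property. Let the rule be admissible, let $P$ have a finite moment of order $q>2$, and put $\theta=1-2/q$. With probability at least $1-n^{-2}$, for every $k$ and every $T\in\mathrm{Alg}(P_n,k)$,*
$$D(T)\le CM^2\big(k^{-a\theta}+n^{-a\theta^2}\log n\big),$$
*where $M^q=\max\{\int\|x\|^qdP,\int\|x\|^qdP_n\}$.*

For two-means splitting the exponents can be found exactly.

**Theorem 4** *Let $d\ge2$, let $P$ be any distribution on $[0,1]^d$, and use a Lloyd rule. With probability at least $1-n^{-2}$, for every $k$ and every $T\in\mathrm{Alg}(P_n,k)$,*
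$$D(T)\le 8D_n(T)+Cn^{-2/(d+1)}\log^4n\qquad\text{and}\qquad D_n(T)\le Ck^{-2/d}.$$

**Theorem 5** *Let $d\ge2$. For each sufficiently large $n$ there is a distribution on $[0,1]^d$ such that, with probability at least $1-1/n$, every bisector rule, every $k$, and every $T\in\mathrm{Alg}(P_n,k)$ give $D(T)\ge cn^{-2/(d+1)}$.*

Under the uniform distribution, any quantizer with at most $k+1$ representatives has distortion at least $ck^{-2/d}$, because $k+1$ balls of radius $ck^{-1/d}$ cover at most half the cube. Hence, for every measurable bisector rule and choice of $T\in\mathrm{Alg}(P_n,k)$, all $k$, and all large $n$,
$$c\big(k^{-2/d}+n^{-2/(d+1)}\big)\ \le\ \sup_P E\,D(T)\ \le\ C\big(k^{-2/d}+n^{-2/(d+1)}\log^4n\big),$$
where $P$ ranges over the distributions on the cube.

Up to logarithmic factors, the worst-case distortion therefore stops improving after $n^{d/(d+1)}$ splits, and further growth does not increase it. A fixed grid with $n$ cells has distortion $O(n^{-2/d})$, so the exponent $2/(d+1)$ is a cost of the growing procedure.

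## 5 Preliminary Results

Fix an admissible rule and a training set. A cell containing two distinct training vectors has positive gain. Splitting until all gains vanish therefore produces a finite *full tree* with zero empirical distortion, and every $T\in\mathrm{Alg}(P_n,k)$ is a subtree of it. Let $\mathcal I$ be the set of its internal nodes, so that $|\mathcal I|<n$. Let $\mathcal I(u)$ be the set of those below $u$.

For a node $t$, let $m_t=P_n(U_t)$, let $\bar x_t$ be the centroid, and let $\delta_t$ be the diameter of the set of training vectors in $U_t$. For $t\in\mathcal I$ put
$$p_t=\frac{m_{t'}m_{t''}}{m_t},\qquad r_t=\|\bar x_{t'}-\bar x_{t''}\|,\qquad g_t=p_tr_t^2 .$$
Then $g_t$ is the gain at $t$, $r_t\le\delta_t$, and $1/(2n)\le p_t\le\min\{m_{t'},m_{t''},m_t/4\}$. Moreover $\sum_{\mathcal I}g_t\le V_n$, and $D_n(T)$ is the sum of $g_t$ over the nodes of $\mathcal I$ that are not split in $T$.

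**Lemma 1** *For $t\in\mathcal I$, $s>0$, each coordinate $j$, and either sign,*
$$P_n\{x\in U_t:\pm(x-\bar x_t)_j\ge s\}\le g_t/s^2 .$$
*Consequently $P_n\{x\in U_t:\|x-\bar x_t\|\ge s\}\le2d^2g_t/s^2$, and for $A\subseteq U_t$,*
$$\delta_t^2\le8d^2ng_t,\qquad \int_A\|x-\bar x_t\|\,dP_n\le C\sqrt{P_n(A)g_t}. \tag{3}$$

**Proof:** The first set is cut off by an axis-parallel halfspace. By (1), the gain of that split is at least $s^2$ times the mass of the set. A union bound at level $s/\sqrt d$ gives the second inequality. Some training vector lies at distance at least $\delta_t/2$ from $\bar x_t$, which gives the third. For the last, integrate $\min\{P_n(A),2d^2g_t/s^2\}$ over $s>0$. □

The gain need not be a fixed fraction of the distortion of a cell, so we use a weaker measure of spread. Let $F_{t,j}$ be the distribution function of the $j$th coordinate under $P_n(\cdot\mid U_t)$, and define
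$$G_t=m_t\sum_{j=1}^d\int F_{t,j}(s)\big(1-F_{t,j}(s)\big)\,ds .$$

**Lemma 2** *For every node $t$ and every vector $z$, $G_t\le\sqrt d\int_{U_t}\|x-z\|\,dP_n$. For $t\in\mathcal I$,*
$$G_t\le C\sqrt{m_tg_t},\qquad G_t-G_{t'}-G_{t''}\ge cp_tr_t .$$
*In particular, $\sum_{\mathcal I(u)}p_tr_t\le CG_u$ for every node $u$.*

**Proof:** Bound $F(1-F)$ by $F$ to the left of $z_j$, and by $1-F$ to the right. This proves the first inequality, and (3) then gives the second. Direct expansion shows that
$$G_t-G_{t'}-G_{t''}=p_t\sum_j\int(F_{t',j}-F_{t'',j})^2ds .$$
Choose a coordinate $j$ in which the two centroids differ by at least $r_t/\sqrt d$. Then $h=|F_{t',j}-F_{t'',j}|$ has integral at least $r_t/\sqrt d$. By Lemma 1, $h\le r_t^2/y^2$ at distance $y$ from $(\bar x_t)_j$, so the range $y>4\sqrt d\,r_t$ contributes at most $r_t/(2\sqrt d)$. The Cauchy–Schwarz inequality on the remaining interval gives $\int h^2\ge r_t/(32d^{3/2})$. The final assertion follows by telescoping. □

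**Proposition 1** *There is $a=a(d)\in(0,1/4]$ such that, for all $u\in\mathcal I$ and $\rho>0$,*
$$\sum_{t\in\mathcal I(u):\,r_t\ge\rho}p_t\le Cg_u/\rho^2, \tag{4}$$
$$\sum_{t\in\mathcal I(u)}p_t^{1-a}r_t^{1/2}\le Cm_u^{1-a}(g_u/m_u)^{1/4}, \tag{5}$$
$$\sum_{t\in\mathcal I:\,r_t\ge4\rho}g_t\le4\tau_n(\rho). \tag{6}$$

**Proof:** For (4), call a node $v$ below $u$ *far* if $\|\bar x_v-\bar x_u\|\ge\rho/2$. Let $\mathcal V$ be the antichain of topmost far nodes, and put $I_v=\int_{U_v}\|x-\bar x_u\|\,dP_n$. Jensen's inequality gives $I_v\ge m_v\rho/2$ for $v\in\mathcal V$. Hence, by Lemma 1,
$$\sum_{v\in\mathcal V}I_v\le2\int_{U_u}\big(\|x-\bar x_u\|-\rho/4\big)_+dP_n\le Cg_u/\rho .$$
A node with $r_t\ge\rho$ has a far child, so it is either below some $v\in\mathcal V$ or the parent of one. By Lemma 2, the nodes below $v$ contribute at most $CG_v/\rho\le CI_v/\rho$ to the sum. The parent of $v$ contributes at most $m_v\le2I_v/\rho$. This proves (4).

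For (5), fix $t\in\mathcal I$ and put
$$\lambda=m_{t'}/m_t,\qquad \zeta=\lambda(1-\lambda)=p_t/m_t,\qquad \sigma=(G_t-G_{t'}-G_{t''})/G_t .$$
Lemma 2 gives $\sigma\ge c_0\sqrt\zeta$ for some $c_0=c_0(d)>0$. Set $a=\min\{c_0/8,1/4\}$. The function $s\mapsto\lambda^{1-2s}+(1-\lambda)^{1-2s}$ is convex, equals $1$ at $s=0$, and is at most $1+\sqrt\zeta$ at $s=1/4$. At $s=a$ it is therefore at most $1+\sigma/2$. With $\Phi_t=G_t^{1/2}m_t^{1/2-a}$, the Cauchy–Schwarz inequality gives
$$\Phi_{t'}+\Phi_{t''}\le\Phi_t\sqrt{(1-\sigma)(1+\sigma/2)}\le(1-\sigma/4)\Phi_t .$$
On the other hand,
$$\sigma\Phi_t=\sigma^{1/2}(\sigma G_t)^{1/2}m_t^{1/2-a}\ge c\,\zeta^{1/4}(p_tr_t)^{1/2}m_t^{1/2-a}\ge c\,p_t^{1-a}r_t^{1/2}.$$
By telescoping, the left side of (5) is at most $C\Phi_u$. Lemma 2 bounds this as required.

For (6), let $f(x)=x\,I\{\|x\|>\rho\}$. The means of $x-f(x)$ over two cells differ by at most $2\rho$. If $r_t\ge4\rho$, the means of $f$ over the children of $t$ therefore differ by at least $r_t/2$. Apply the variance decomposition (1) to $f$ and sum over the tree. This gives $\sum p_tr_t^2/4\le\int\|f\|^2dP_n$, the sum being over these nodes. □

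Define $\Omega(\epsilon)=\sum_{\mathcal I}\min\{g_t,\epsilon\}$. If $\rho\ge1$ and $r_t<4\rho$, then
$$\min\{g_t,\epsilon\}\le\epsilon^ag_t^{1-a}\le16\,\epsilon^a\rho^2p_t^{1-a}r_t^{1/2}.$$
Thus (5) at the root and (6) give
$$\Omega(\epsilon)\le C\epsilon^a\rho^2V_n^{1/4}+4\tau_n(\rho)\qquad(\rho\ge1). \tag{7}$$

**Proposition 2** *If $T\in\mathrm{Alg}(P_n,k)$ and $D_n(T)>0$, there is $\epsilon>0$ such that at least $k$ nodes have $g_t\ge\epsilon$, and $D_n(T)\le\Omega(C\epsilon)$. In all cases $D_n(T)\le\Omega(CV_n/k)$.*

**Proof:** If $D_n(T)>0$, the procedure made $k$ splits. Let $\epsilon\le V_n/k$ be the least of their gains. When that split was chosen, every leaf had gain at most $\epsilon$. Each $t\in\mathcal I$ that is not split in $T$ is below such a leaf $u$. Now (4) with $\rho=r_t$ gives $g_t\le Cg_u\le C\epsilon$. □

## 6 Large Sample Performance of Admissible Rules

We use the relative deviation inequality of Vapnik and Chervonenkis; see [1]. The classes to which it is applied are semialgebraic families, so its measurability requirements are met.

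**Theorem A** *Suppose that a class $\mathcal A$ has at most $K$ distinct intersections with any set of $2n$ points. For each $\eta>0$, with probability at least $1-4Ke^{-n\eta^2/4}$, every $A\in\mathcal A$ satisfies $P(A)-P_n(A)\le\eta\sqrt{P(A)}$, and hence $P(A)\le2P_n(A)+\eta^2$.*

Let $N_\beta$ be the number of nodes $t\in\mathcal I$ with $\delta_t>\beta$.

**Proposition 3** *With probability at least $1-n^{-2}$, the following hold for all $k$, all $T\in\mathrm{Alg}(P_n,k)$, all $\beta>0$, and all $R\ge\max_{i\le n}\|X_i\|$:*
$$P\{\|x-T(x)\|>2\beta\}\le2P_n\{\|x-T(x)\|>\beta\}+C(1+N_\beta)\frac{\log n}{n}, \tag{8}$$
$$D(T)\le8D_n(T)+C\frac{\log n}{n}\Big(R^2+\sum_{t\in\mathcal I}\delta_t^2\Big)+4\int_{\|x\|>R}\|x\|^2dP. \tag{9}$$

**Proof:** Let $\mathcal A_N$ consist of the sets $\{x:\|x-S(x)\|>\beta\}$, where $\beta>0$ and $S$ is any tree-structured quantizer with $N$ leaves. The intersection of such a set with $2n$ given points is determined by the shape of the tree and by the intersections of those points with $N-1$ halfspaces and $N$ balls. There are at most $n^{CN}$ possibilities. Apply Theorem A and take a union bound over $N\le n$. With probability at least $1-n^{-2}$, we have $P(A)\le2P_n(A)+CN\log n/n$ for all $N\le n$ and $A\in\mathcal A_N$.

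Given $T$ and $\beta$, let $S$ be the subtree that retains only the splits at nodes with $\delta_t>\beta$, with centroids as representatives. It has at most $1+N_\beta$ leaves. Each of its leaves is either a leaf of $T$, on which $S=T$, or has $\delta_t\le\beta$. In the second case, $S(x)$ and $T(x)$ both lie in the convex hull of the training vectors of that leaf. Thus $\|S(x)-T(x)\|\le\beta$ for every $x$. Also, a training vector with $\|x-S(x)\|>\beta$ must have $S(x)=T(x)$. The deviation bound for $S$ now gives (8).

Finally, $\|T(x)\|\le R$ for every $x$, so
$$D(T)\le\int_0^R8\beta\,P\{\|x-T(x)\|>2\beta\}\,d\beta+4\int_{\|x\|>R}\|x\|^2dP .$$
Inserting (8) gives (9). □

**Proof of Theorem 3:** Work on the event of Proposition 3. A change of scale preserves (9) and the admissibility of the splits, so we may take $M=1$. For $\epsilon\le1$, inequality (7) with $\rho=\epsilon^{-a/q}$ gives $\Omega(\epsilon)\le C\epsilon^{a\theta}$. The same holds for $\epsilon>1$ because $\Omega\le V_n\le1$. By Proposition 2, $D_n(T)\le Ck^{-a\theta}$.

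We may take $R=n^{1/q}$ in (9). Both $R^2/n$ and the last integral are then at most $n^{-\theta}$. By (3) and the bound $\delta_t\le2R$, we have $\sum\delta_t^2/n\le C\Omega(n^{-\theta})\le Cn^{-a\theta^2}$. □

**Proof of Theorem 1:** By the Borel–Cantelli lemma, almost surely (8) and (9) hold for all large $n$. By the strong law, $V_n$ is bounded and $\lim_{\rho\to\infty}\limsup_n\tau_n(\rho)=0$. Proposition 2 and (7) then give $D_n(T_n)\to0$.

If $\delta_t>\beta$, then by (3),
$$p_t^{1-a}r_t^{1/2}=p_t^{3/4-a}g_t^{1/4}\ge cn^{a-1}\beta^{1/2}.$$
Thus (5) gives $N_\beta=O(n^{1-a})$, and part a follows from (8).

Now assume (2), and put $L=\log n$. By the strong law, $\tau_n(\rho)=O(\log^{-\gamma}\rho)$ uniformly in $n$ and $\rho\ge2$. Here and in the rest of the proof, implied constants may depend on $\gamma$ and the sample path. Take $R=\max\{\sqrt n/L,\max_{i\le n}\|X_i\|\}$. Then $R\to\infty$, and $R^2/n\le L^{-2}+\tau_n(\sqrt n/L)=o(1/L)$. By (9), it remains to prove that $\sum\delta_t^2/n=o(1/L)$.

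Let $\nu(U)=\int_U\|x\|^2I\{\|x\|>n^{1/4}\}\,dP_n$, so that $\nu(\mathbb R^d)=O(L^{-\gamma})$. Since $\delta_t^2/n\le4n^{-1/2}+4\nu(U_t)$, inequality (3) gives
$$\frac1n\sum_{\mathcal I}\delta_t^2\le C\Omega(n^{-1/2})+C\sum_{\mathcal I}\min\{g_t,\nu(U_t)\}. \tag{10}$$
The first term is $O(L^{-\gamma})$, by (7) with $\rho=n^{a/8}$.

Because $\gamma>\varphi$, there is $b$ with $1/\gamma<b<\gamma-1$. Put $\rho=\exp(L^b)$. By (6), the nodes with $r_t\ge4\rho$ contribute $O(L^{-b\gamma})$ to the last sum in (10). By Lemma 2, those with $r_t<1/\rho$ contribute at most $\rho^{-1}\sum p_tr_t=O(1/\rho)$. Both contributions are $o(1/L)$.

The remaining nodes lie in $O(L^b)$ classes of the form $\{t:s\le r_t<2s\}$. Fix a class, and say that a member has generation $j$ if exactly $j$ of its proper ancestors are members. Let $W_j$ be the total gain of the members of generation at least $j$. By (4), the members below any node $u$ have total gain at most $Cg_u$. Hence $W_j\le C(W_j-W_{j+1})$, and so $W_j\le V_ne^{-cj}$. The cells of one generation are disjoint. For every $J$, the class therefore contributes at most
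$$J\nu(\mathbb R^d)+V_ne^{-cJ}.$$
Take $J$ to be a large multiple of $\log L$. All the classes together contribute $O(L^{b-\gamma}\log L)=o(1/L)$. □

## 7 Upper Bounds for Lloyd Rules

In this section $d\ge2$, the training vectors lie in $[0,1]^d$, and the rule is a Lloyd rule. In view of (9), the task is to show that few cells have large data diameter. The following lemma is proved in Appendix A.

**Lemma 3** *Let $\mathcal L$ be an antichain. Suppose that $h_1,h_2,\ldots>0$, and that $r_u\ge h_i$ whenever at least $2^i$ members of $\mathcal L$ are below $u$. Then*
$$\sum_{t\in\mathcal L}\delta_t\le C\Big(1+\sum_{i\ge1}h_i^{-1}\Big)^{d-1}.$$

For $\epsilon,\rho,\beta>0$, let $\mathcal C(\epsilon,\rho,\beta)$ be the set of $t\in\mathcal I$ with $\epsilon\le g_t<2\epsilon$, $\rho\le r_t<2\rho$, and $\delta_t\ge\beta$.

**Lemma 4** *If $\mathcal C=\mathcal C(\epsilon,\rho,\beta)$ is nonempty, there is $w\in[\sqrt\epsilon,\rho]$ such that*
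$$|\mathcal C|\le Cw^2/\epsilon,\qquad w^{d+1}\le C(\epsilon/\beta)\log^{d-1}(2\rho/w).$$

**Proof:** Each member of $\mathcal C$ has $p_t\ge\epsilon/(4\rho^2)$. By (4), at most $C$ members lie below any given member. Let $\mathcal L_0$ be the antichain of topmost members, and put $N=|\mathcal L_0|$ and $w=\sqrt{N\epsilon}$. Then $|\mathcal C|\le Cw^2/\epsilon$. Also $w\le\rho$, because $\sum_{\mathcal L_0}p_t\le1/4$.

Let $N(u)$ be the number of members of $\mathcal L_0$ below $u$. Call $u$ *heavy* if $m_u>2N(u)/N$. The topmost heavy nodes have disjoint cells, so at most $N/2$ members of $\mathcal L_0$ are below heavy nodes. Remove these members, and call the remaining antichain $\mathcal L$.

Suppose that a member of $\mathcal L$ is below $u$, so that $m_u\le2N(u)/N$. Since $g_u\le m_ur_u^2$, inequalities (4) and (5) give
$$N(u)\epsilon\le C\frac{N(u)}{N}r_u^2,\qquad N(u)\Big(\frac{\epsilon}{\rho^2}\Big)^{1-a}\rho^{1/2}\le C\Big(\frac{N(u)}{N}\Big)^{1-a}r_u^{1/2}.$$
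Rearranging, and using $w\le\rho$, we obtain
$$r_u\ge cw\max\{1,\ N(u)^{2a}(w/\rho)^3\}.$$
Lemma 3 therefore applies with $h_i=cw\max\{1,2^{2ai}(w/\rho)^3\}$. As $w\le\rho\le\sqrt d$, we have $1+\sum h_i^{-1}\le Cw^{-1}\log(2\rho/w)$. Thus $N\beta/2\le Cw^{1-d}\log^{d-1}(2\rho/w)$. Substituting $N=w^2/\epsilon$ completes the proof. □

**Proof of Theorem 4:** First take $\beta=\rho$ in Lemma 4, so that the condition $\delta_t\ge\beta$ is automatic. Bounding $\log^{d-1}(2\rho/w)$ by $C(\rho/w)^{1/2}$ gives $w^{d+3/2}\le C\epsilon\rho^{-1/2}$. Put $w_0=\epsilon^{1/(d+2)}$. Together with $w\le\rho$, the last inequality yields
$$|\mathcal C(\epsilon,\rho,\rho)|\le C\epsilon^{-d/(d+2)}\min\big\{(\rho/w_0)^2,\ (w_0/\rho)^{1/(d+3/2)}\big\}.$$
Sum over dyadic values of $\rho$, and then over the gain levels $\epsilon,2\epsilon,4\epsilon,\ldots$. This gives
$$|\{t\in\mathcal I:g_t\ge\epsilon\}|\le C\epsilon^{-d/(d+2)}.$$
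Integration in $\epsilon$ gives $\Omega(\epsilon)\le C\epsilon^{2/(d+2)}$. These two bounds and Proposition 2 show that $D_n(T)\le Ck^{-2/d}$.

Next fix $\beta\ge1/n$. By (3), a node with $\delta_t\ge\beta$ has $r_t^2\ge g_t\ge c\beta^2/n\ge cn^{-3}$. So at most $C\log n$ dyadic values of $\rho$ occur, and $\log(2\rho/w)\le C\log n$ in Lemma 4. That lemma gives
$$|\mathcal C(\epsilon,\rho,\beta)|\le C\epsilon^{-(d-1)/(d+1)}\beta^{-2/(d+1)}\log^2n .$$
Summing over $\rho$, and over dyadic $\epsilon\ge c\beta^2/n$, we find that
$$\beta^2\,|\{t\in\mathcal I:\delta_t\ge\beta\}|\le Cn^{(d-1)/(d+1)}\beta^{2/(d+1)}\log^3n .$$
Now sum over $\beta=2^i/n\le\sqrt d$, $i\ge0$. The nodes with $\delta_t<1/n$ contribute less than $1$ to $\sum\delta_t^2$, so
$$\sum_{t\in\mathcal I}\delta_t^2\le Cn^{(d-1)/(d+1)}\log^3n .$$
The theorem follows from (9) with $R=\sqrt d$. □

## 8 A Lower Bound for Bisector Rules

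The hard distribution puts most of its mass on the bottom face of the cube, and a little on the top face. The procedure cuts the cube into thin, nearly vertical cells. Most of them reach the top face but contain no training vector from it.

**Proof of Theorem 5:** Put $\eta=\kappa n^{-2/(d+1)}$, where $\kappa=\kappa(d)>0$ is small. The constants $c,C$ in this proof do not depend on $\kappa$. Let $P$ spread mass $1-\eta$ uniformly on $[0,1]^{d-1}\times\{0\}$, and mass $\eta$ uniformly on $[0,1]^{d-1}\times\{1\}$. "Area" means $(d-1)$-dimensional volume. Put $b=2/(d-1)$ and $\alpha_*=1/(8\eta n)$, so that $\eta\alpha_*^{-b}=8^b\kappa^{1+b}$.

For large $n$, two facts hold with probability at least $1-1/n$. First, the top face has empirical mass at most $2\eta$, by Chernoff's bound. Second, every convex subset $W$ of the bottom face with area at least $\alpha_*/(4d)$ satisfies
$$P_n(W)\ge c\,\mathrm{area}(W). \tag{11}$$
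Indeed, $W$ contains a simplex with a fixed fraction of its area, Theorem A applies to simplices, and $n\alpha_*/\log n\to\infty$.

For a node $t$, let $W_t=\{y\in[0,1]^{d-1}:(y,0)\in U_t\}$. Let $\alpha_t$ be its area, and let $\ell_t$ be the empirical mass of the part of $U_t$ on the top face. Call $t$ *regular* if $\alpha_t\ge\alpha_*$ and $\ell_t\le8\eta\alpha_t$.

*One regular split.* Let $t$ be a regular internal node of $T$. Remove from $W_t$ an axis-parallel cube of area $\alpha_t/2$, centered at the projection of $\bar x_t$. Beyond one of its faces lies a convex part of $W_t$ with area at least $\alpha_t/(4d)$. Lemma 1 and (11) give $g_t\ge c\alpha_t^{1+b}$. Hence
$$\xi:=\ell_t/g_t\le C\eta\alpha_t^{-b}\le C\kappa^{1+b}.$$

The splitting hyperplane is the zero set of
$$f(x)=\big\langle x-(\bar x_{t'}+\bar x_{t''})/2,\ \bar x_{t'}-\bar x_{t''}\big\rangle .$$
We have $\int_{U_{t'}}f\,dP_n=m_{t'}r_t^2/2$ and $|f(x)|\le r_t\|x-\bar x_t\|+r_t^2$. By (3) and $r_t\le\sqrt d$, the top face contributes at most
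$$C(\sqrt\xi+\xi)g_t\le g_t/4\le m_{t'}r_t^2/4$$
to this integral, provided that $\kappa$ is small. So some $y_0\in W_t$ has $f(y_0,0)\ge r_t^2/4$. In the same way, some point of $W_t$ has $f\le-r_t^2/4$.

The heights of the two centroids differ by at most $\ell_t/p_t=\xi r_t^2$. If the split separates $(y,0)$ from $(y,1)$, it follows that $|f(y,0)|\le\xi r_t^2$. Contraction toward $y_0$ by the factor $(1-4\xi)/(1+4\xi)$ maps $W_t\cap\{f(\cdot,0)\ge-\xi r_t^2\}$ into $W_t\cap\{f(\cdot,0)\ge\xi r_t^2\}$. Comparing areas, the slab $W_t\cap\{|f(\cdot,0)|\le\xi r_t^2\}$ has area at most $C\xi\alpha_{t'}$. The same argument applies on the other side. The set of $y\in W_t$ for which the split separates $(y,0)$ from $(y,1)$ therefore has area at most
$$C\xi\min\{\alpha_{t'},\alpha_{t''}\}\le C\eta\,\alpha_t^{-1-b}\alpha_{t'}\alpha_{t''}.$$

*All regular splits.* Let $t(y)$ be the child of $t$ whose cell contains $(y,0)$. Then $2\alpha_{t'}\alpha_{t''}=\int_{W_t}(\alpha_t-\alpha_{t(y)})\,dy$. Along the path of any $(y,0)$,
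$$\sum_{t\ \mathrm{regular,\ internal}}\alpha_t^{-1-b}(\alpha_t-\alpha_{t(y)})\le\int_0^1\max\{s,\alpha_*\}^{-1-b}ds\le C\alpha_*^{-b}.$$
So the set of $y$ separated at some regular node has area at most $C\eta\alpha_*^{-b}$. This is at most $1/4$ for small $\kappa$.

*Conclusion.* The topmost nodes with $\ell_t>8\eta\alpha_t$ have total area at most $1/4$. Exclude their sets $W_t$, and exclude the separated points. A set of area at least $1/2$ remains. For $y$ in this set, $(y,1)$ follows the path of $(y,0)$ until it reaches a regular leaf or the first irregular node.

At a regular leaf, (11) shows that the representative has height at most $C\eta\le1/2$. At the first irregular node we must have $\alpha_t<\alpha_*$ and $\ell_t\le8\eta\alpha_t<1/n$. Then $\ell_t=0$, and every representative below that node has height zero. In both cases the squared error at $(y,1)$ is at least $1/4$. Thus $D(T)\ge\eta/8$. □

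## Appendix A: Proof of Lemma 3

Assume that $\mathcal L$ is nonempty, and consider only nodes that have a member of $\mathcal L$ below them. Call $u$ a *branch node* if both its children are of this kind. Let $\Pi_u$ be the perpendicular bisector of the centroids of the children.

Define compact convex sets $W_t$, beginning with the unit cube at the root. At a branch node, cut $W_u$ along $\Pi_u$, and give each child the closed piece on the side of its centroid. At any other node, pass $W_u$ down unchanged. By the Lloyd property, $W_t$ contains the training vectors of $U_t$, and hence contains $\bar x_t$. Also, $W_u$ is the union of the sets $W_t$ with $t\in\mathcal L$ below $u$.

For $1\le j\le d$ put
$$A_j(W)=\sum_\pi\mathrm{vol}_j(\pi W),\qquad S_j=\sum_{t\in\mathcal L}A_j(W_t),$$
where $\pi$ runs over the projections onto $j$ of the coordinates. Then $S_d=1$ and $\sum_{\mathcal L}\delta_t\le S_1$. At a branch node, convexity gives $\pi W_{u'}\cap\pi W_{u''}=\pi(W_u\cap\Pi_u)$. Therefore
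$$S_j=\binom dj+\sum_{u\ \mathrm{branch}}A_j(W_u\cap\Pi_u). \tag{12}$$

Let $j<d$, and let $v$ be either child of a branch node $u$. The convex set $\pi(W_u\cap\Pi_u)$ contains a simplex with a fixed fraction of its $j$-volume. Lift its vertices to $W_u\cap\Pi_u$, which does not decrease the volume of the simplex. Then add the vertex $\bar x_v$, which is at distance $r_u/2$ from $\Pi_u$. The result is a simplex in $W_v$ with $(j+1)$-volume at least $cr_u\mathrm{vol}_j(\pi(W_u\cap\Pi_u))$. By the Cauchy–Binet formula, its volume is at most $A_{j+1}(W_v)$. Hence
$$A_j(W_u\cap\Pi_u)\le\frac{C}{r_u}\sum_{t\in\mathcal L\ \mathrm{below}\ v}A_{j+1}(W_t).$$

At each branch node, choose $v$ to be a child having at most half of the members of $\mathcal L$ that are below $u$. For a fixed $t\in\mathcal L$, list from the bottom up the branch nodes whose chosen child has $t$ below it. The $i$th of them has at least $2^i$ members of $\mathcal L$ below it, and so has $r_u\ge h_i$. Thus (12) gives $S_j\le C+CS_{j+1}\sum_ih_i^{-1}$. Iterating from $j=d-1$ down to $j=1$ proves the lemma. □

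## Appendix B: Proof of Theorem 2

The rule constructed here always divides the training vectors as a best axis-parallel split does. Only the positions of some hyperplanes are changed. A long chain of splits then leaves many regions without training vectors in the cell of a distant outlier.

*The distribution.* We may assume that $1\le\gamma<\varphi$. Put $u=\gamma/(1+\gamma)$. Since $\gamma<\varphi$, there is $s$ with $\gamma<s<1+u$. For a large integer $n$ define
$$L=\log n,\qquad Q=L^2,\qquad M=\lfloor L^u\rfloor,\qquad \epsilon=L^{-s},\qquad K=\log L .$$
Let $x_i=Q^i$ for $1\le i\le M$, and let $x_{M+1}=\sqrt{\epsilon n/(2K)}$. Note that $x_M=n^{o(1)}$. Write $z(x)=(x,1/x,\ldots,1/x)$.

The *level* associated with $n$ consists of the balls $B_i$ with center $z(x_i)$ and radius $n^{-2}$. They carry uniformly spread masses
$$P(B_i)=\epsilon(2-i/M)/x_i^2\quad(i\le M),\qquad P(B_{M+1})=K/n .$$
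The level contributes at most $C\epsilon M(M\log Q)^\gamma+C\epsilon L^\gamma=o(1)$ to the integral in (2).

Form $P$ from the levels associated with $n_1<n_2<\cdots$, and spread the remaining mass on the ball of radius $1/10$ about $z(2)$. Choose the $n_j$ to increase so rapidly that (2) holds, and that the levels after the $j$th have total mass at most $n_j^{-2}$. We may also arrange that on each coordinate axis the projections of all the balls are disjoint, and occur in their natural order or its reverse. Then $P$ is absolutely continuous. From now on $n=n_j$, with $j\to\infty$.

*Empty caps.* Fix $i\le M$. Let $e_i$ be the unit vector in the direction of $(x_i^{-2},1,0,\ldots,0)$. The inner product of the latter vector with $z(x_l)-z(x_i)$ is $(x_l-x_i)^2/(x_i^2x_l)$. It follows that, for $l\ne i$ and every unit vector $e$ within $cx_M^{-2}$ of $e_i$,
$$\langle z(x_l)-z(x_i),e\rangle\ge cx_M^{-2}\|z(x_l)-z(x_i)\|>2n^{-2}.$$
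Consider a closed halfspace with such an inner normal $e$, whose boundary meets $B_i$. It contains every other ball of the level. Call its intersection with $B_i$ a *good cap* if that intersection has $P$-mass $v=L/(4(d+1)n)$.

A good cap has relative volume $n^{-1+o(1)}$, and hence angular radius $n^{-1/(d+1)+o(1)}$. The permitted normals fill an angle $n^{-o(1)}$. So $B_i$ has at least $n^{1/(2(d+1))}$ disjoint good caps. Each is free of training vectors with probability $(1-v)^n\ge\frac12n^{-1/(4(d+1))}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, the probability that none is empty is at most $2n^{-1/(4(d+1))}$.

Apply Chebyshev's inequality also to the masses $P_n(B_i)$, and take a union bound. With probability tending to one, the training vectors are distinct and:

(i) none belongs to a later level;

(ii) $|P_n(B_i)/P(B_i)-1|$ is at most $1/Q$ for $i\le M$, and at most $1/2$ for $i=M+1$;

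(iii) each $B_i$ with $i\le M$ has an empty good cap.

Assume from now on that this event occurs.

*Best axis-parallel splits.* Consider a cell that contains all the training vectors of $B_i,\ldots,B_{M+1}$, where $i\le M$, and possibly some from earlier balls. For $i<l\le M$, split it between $B_{l-1}$ and $B_l$. The outer part has mass $P(B_l)(1+O(1/Q))$ and centroid $z(x_l)+O(x_l/Q)$. The inner part has mass at least $cQ^2P(B_l)$ and centroid of norm $O(x_l/Q)$. By (1), the gain is
$$\epsilon(2-l/M)(1+O(1/Q)).$$
For $l=M+1$, the same calculation gives a gain between $\epsilon/5$ and $4\epsilon/5$. Since $M=o(Q)$, these gains are strictly decreasing in $l$.

We claim that a best axis-parallel split of the cell does not divide the training vectors of any of $B_i,\ldots,B_{M+1}$. Suppose that it does. Let $\bar x',\bar x''$ be the centroids of the two parts of the cell, and let $y',y''$ be the centroids of the corresponding parts of the divided ball. Moving either part of the ball to the other side gives another axis-parallel split, which cannot be better. Each part has mass at least $1/n$, so the variance decomposition (1) gives
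$$\|y'-\bar x'\|^2\le(1-1/n)\|y'-\bar x''\|^2,\qquad \|y''-\bar x''\|^2\le(1-1/n)\|y''-\bar x'\|^2 .$$
Take square roots, add, and use the triangle inequality. This yields
$$\|y'-\bar x'\|+\|y''-\bar x''\|\le4n\|y'-y''\|\le8/n .$$
The gain is then $O(n^{-2})$, which is less than $\epsilon/5$. This contradiction proves the claim.

*The rule.* By default, use a best axis-parallel split, with its threshold midway between the nearest training coordinates on the two sides. Follow the cell that contains the training vectors of $B_{M+1}$. By the preceding paragraphs, each split either keeps all the training vectors of the level together, or falls between $B_1$ and $B_2$. The latter must eventually occur. The resulting cell contains the whole of each ball $B_2,\ldots,B_{M+1}$, and no training vectors outside them.

From then on, the best axis-parallel splits remove the training vectors of $B_2,B_3,\ldots,B_M$, in that order. At the step that removes $B_i$, use instead the halfspace of an empty good cap of $B_i$. It divides the training vectors in the same way, so the rule remains admissible. An empirical distribution with distinct training vectors determines $n$. The prescriptions for different levels therefore do not conflict.

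After these splits, the cell contains $M-1$ good caps, and all its training vectors lie in $B_{M+1}$. In the full tree $T_n$, every point of these caps is represented by a point of $B_{M+1}$. Therefore
$$D(T_n)\ge(M-1)\,v\,(x_{M+1}/2)^2\ge c\,\frac{L^{1+u-s}}{\log L}\longrightarrow\infty .$$
The events used have probability tending to one as $j\to\infty$, so almost surely infinitely many of them occur. □

## References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 47:207–217, 1993.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov. Universal algorithms for learning theory, Part I: piecewise constant functions. *J. Mach. Learn. Res.*, 6:1297–1321, 2005.

[3] E. Cecini, E. De Vito, and L. Rosasco. Multi-scale vector quantization with reconstruction trees. arXiv:1907.03875, 2019.

[4] S. Dasgupta and Y. Freund. Random projection trees for vector quantization. *IEEE Trans. Inform. Theory*, 55:3229–3242, 2009.

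[5] R. El Nmeir, H. Luschgy, and G. Pagès. New approach to greedy vector quantization. *Bernoulli*, 28(1), 2022.

[6] R. Fraiman, B. Ghattas, and M. Svarc. Interpretable clustering using unsupervised binary trees. arXiv:1103.5339, 2011.

[7] J.A. Hartigan. *Clustering Algorithms*. Wiley, New York, 1975.

[8] S. Kpotufe. Escaping the curse of dimensionality with a tree-based regressor. arXiv:0902.3453, 2009.

[9] A.B. Nobel. Recursive partitioning to reduce distortion. *IEEE Trans. Inform. Theory*, 43:1122–1133, 1997. Statements and numbering are cited from the manuscript dated November 1, 1996.

[10] A.B. Nobel and R.A. Olshen. Termination and continuity of greedy growing for tree-structured vector quantizers. *IEEE Trans. Inform. Theory*, 42(1), 1996.

[11] G.J. Székely and M.L. Rizzo. Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 143:1249–1272, 2013.

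[12] N. Verma, S. Kpotufe, and S. Dasgupta. Which spatial partition trees are adaptive to intrinsic dimension? In *Uncertainty in Artificial Intelligence*, 2009. arXiv:1205.2609.

[13] Z. Zhang and H. Luo. Stabilizing the splits through minimax decision trees. arXiv:2502.16758, 2025.
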